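# How Much Side Information Does Fourier Phase Retrieval Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fourier magnitudes of a one-dimensional signal are typically shared by exponentially many other signals. Knowing part of the signal removes this ambiguity, but existing robust guarantees need that part to be large, bright, or well separated from the rest. We show that any fixed fraction $\epsilon>0$ of the samples suffices, at any prescribed locations and in any dimension. For Gaussian and randomly perturbed complex signals, adversarial noise of size $\eta\le e^{-C/\epsilon}$ causes error at most $\eta^c$, with constants independent of the signal size $N$. In one dimension this is optimal: the known fraction required is $\Theta(1/\log(1/\eta))$. When the known samples fill a box, any fixed accuracy is reached in time $O(N\log N)$, without an initial estimate.**

## I. Introduction

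### A. Overview

Let $\mathbf x^*$ be a complex signal on $\Omega=\{0,\dots,n-1\}^d$, and put $N=n^d$. Let $\mathbf A$ denote zero padding to $\mathbb Z_{2n}^d$ followed by the unitary discrete Fourier transform $\mathbf F$. We observe

$$\mathbf y=|\mathbf A\mathbf x^*|+\mathbf e,\qquad \|\mathbf e\|_2\le\eta, \tag{1}$$

and we know the samples $\mathbf x_T^*$ on a set $T\subset\Omega$. With $\mathbf b=\mathbf A\mathbf x^*_T$, this becomes

$$\mathbf y=|\mathbf A\mathbf x^*_{\Omega\setminus T}+\mathbf b|+\mathbf e, \tag{2}$$

which is the side-information model of Asif and Hegde [1]. Their motivation is diffraction imaging of a partly known object, and their simulations show large gains for Fourier data. Their analysis, however, takes $\mathbf A$ Gaussian and $\mathbf b$ i.i.d. It leaves open how much of the object must be known in the motivating Fourier problem.

### B. Our contributions

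We answer this question up to constant factors in one dimension, and prove the same sufficient condition in every dimension.

Our main result, Theorem IV.1, shows that any $CN/\log(1/\eta)$ samples determine a typical signal stably. Theorem IV.2 gives a near-linear-time algorithm when $T$ is a box. Theorem IV.3 shows that in one dimension no estimator succeeds with $cN/\log(1/\eta)$ samples, wherever they are placed.

The proof views the signal as a polynomial. Every approximate solution arises by reflecting some of its roots across the unit circle and applying a slowly varying phase. There are exponentially many reflections to exclude. We exclude them by re-randomizing some of the reflected roots. The true signal depends *linearly* on the re-randomized factor, while the false one depends on it *antilinearly*. This makes agreement on $T$ very unlikely.

## II. Background

The root-flipping description of one-dimensional ambiguities is classical; see [2]. Without noise, a single known sample identifies almost every signal [3], [4]; see also [5]. These algebraic results give no noise tolerance.

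Constructive results need much more. A linear recursion recovers a signal from its first half [6]. Holography places a reference at a distance from the object [7], and minimum-phase methods add a dominant impulse [8]. The guarantees for a known random background [9], [10] need a background at least as large as the unknown object, because they use autocorrelation entries that are linear in the unknowns. For Gaussian measurements, a reference can make the least-squares problem strongly convex [11]. To our knowledge, no earlier result gives stability uniform in $N$ from an arbitrary small fraction of ordinary samples.

We borrow several standard tools. These are Jacobian and Jensen-formula arguments for random zeros [12], Gaussian hypercontractivity and the Fock-space reproducing kernel [13], a trace inequality of Berezin–Szegő type, and the shifting technique of Hochbaum and Maass [14].

## III. Fourier phase retrieval with side information

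Suppose in this section that $T$ is a box. Let $Z=\mathbb Z_{2n}^d\setminus(\Omega\setminus T)$ be the set on which the padded signal is known. As in [1], we look for phases $\mathbf p$ that fit the linear model, meaning that $\mathbf F^*(\mathbf p\circ\mathbf y-\mathbf b)$ nearly vanishes on $Z$. There are two stages.

(a) *Localization*: We smooth the indicator of $Z$, so that the misfit couples only nearby frequencies. We then discard thin corridors of frequencies that carry little energy.

(b) *Block search*: The remaining frequencies split into independent blocks of bounded size, which we search exhaustively.

---

**Algorithm 1** Block search

**Input:** $\mathbf y$, $\mathbf x_T^*$, $\eta$. Put $q=\lceil\eta^{-2}\rceil$ and $B=Cq^2$, for a large integer $C=C(d)$.

1. Let $\chi$ be the indicator of the $(n/q)$-neighborhood of $Z$, convolved in each coordinate with the normalized Fejér kernel of order $B$.
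2. For $0\le r<q$, let $G_r$ be the set of $i\in\{0,\dots,2n-1\}^d$ with $\lfloor i_l/B\rfloor\equiv r \pmod q$ for some $l$. Choose $r$ to minimize the energy of $|\mathbf y|+|\mathbf b|$ on $G_r$.
3. Minimize $\mathcal E(\mathbf v)=\sum_t\chi_t|(\mathbf F^*\mathbf v)_t|^2$ over all $\mathbf v$ with $v_i=0$ on $G_r$ and $v_i=p_iy_i-b_i$, $p_i^q=1$, elsewhere.

**Output:** $\hat{\mathbf x}=\mathbf x_T^*+(\mathbf F^*\mathbf v)_{\Omega\setminus T}$.

If $n\le qB$, use $\chi=1_Z$ and no corridor.

---

The matrix $\mathbf F\operatorname{diag}(\chi)\mathbf F^*$ couples only frequencies at cyclic sup-distance less than $B$. Step 3 therefore splits into blocks of at most $(2qB)^d$ variables. The total cost is $O(N\log N)+N\exp(\eta^{-C})$ arithmetic operations. Since $\eta$ is only an upper bound on the noise, it can be held fixed as $N$ grows.

## IV. Analysis

Constants $c,C>0$ depend at most on $d$ and may change between occurrences. Numbered constants are fixed. Norms of functions on a torus use normalized measure, and $\mathcal F\mathbf x(\theta)=\sum_tx_te^{i\langle t,\theta\rangle}$.

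### A. Assumptions

(a) $\mathbf x^*=\boldsymbol\mu+\sigma\boldsymbol\xi/\sqrt N$, where $\boldsymbol\xi$ is standard complex Gaussian, $0<\sigma\le1$, and $\boldsymbol\mu$ is deterministic with $\|\mathcal F\boldsymbol\mu\|_4\le1$.

(b) $T$ is deterministic, and $k=|T|\ge\epsilon N$.

(c) (For the algorithm only.) $T$ is a box, and $\|\boldsymbol\mu\|_\infty\le N^{-1/2}$.

The estimator does not know $\boldsymbol\mu$. Some genericity is unavoidable: a signal that vanishes on $T$ cannot be told from its negative. The noise may depend arbitrarily on $\mathbf x^*$.

### B. Main results

**Theorem IV.1.** *Assume (a), (b) and*

$$0<\eta\le\min\{e^{-C/\epsilon},\sigma^C\}. \tag{3}$$

*With probability at least $1-2e^{-\eta^2N}$, every $\mathbf x\in\mathbb C^\Omega$ with*

$$\big\||\mathbf A\mathbf x|-|\mathbf A\mathbf x^*|\big\|_2\le\eta,\qquad \|\mathbf x_T-\mathbf x^*_T\|_2\le\eta \tag{4}$$

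*satisfies $\|\mathbf x-\mathbf x^*\|_2\le\eta^c$.*

**Theorem IV.2.** *Assume (a)–(c) and (3). With probability at least $1-4e^{-\eta^2N}$, Algorithm 1 returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x^*\|_2\le\eta^c$, for every noise vector allowed in (1).*

**Theorem IV.3.** *Let $d=1$, $\boldsymbol\mu=0$, $\sigma=1$, $N\ge C$ and $0<\eta\le1/2$. Let $T$ be any set with $|T|\le cN/\log(1/\eta)$. There is a random $\mathbf e$ with $\|\mathbf e\|_2\le\eta$ such that every estimator based on $(\mathbf y,\mathbf x_T^*)$ has error at least $c$ with probability at least $c$.*

### C. Reduction to polynomials

Put $D=N-1$. Let $\mathcal P_j$ be the polynomials of degree at most $j$, viewed in $L^2$ of the circle. Let $\Pi_T$ keep the Fourier coefficients indexed by $T$. For $d=1$, let $P(z)=\sum_tx_t^*z^t$.

**Proposition IV.4.** *There is an absolute constant $C_0$ with the following property. Assume (a) and (b) with $d=1$, and suppose that $\epsilon L\ge C_0$, $\sigma\ge e^{-L/400}$ and $N\ge e^{C_0L}$. With probability at least $3/4$, every $\tilde P\in\mathcal P_D$ with*

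$$\big\||\tilde P|^2-|P|^2\big\|_1<e^{-C_0L},\qquad\|\Pi_T(\tilde P-P)\|_2<e^{-C_0L} \tag{5}$$

*satisfies $\|\tilde P-P\|_2\le e^{-L/200}$.*

To deduce Theorem IV.1 we use three classical facts about trigonometric polynomials [15]. They hold for $1<p<\infty$, with constants depending only on $p$ and $d$.

- (Marcinkiewicz–Zygmund) If the spectrum lies in a cube of $2n$ consecutive integers per axis, the $L^p$ norm is comparable to the normalized $\ell^p$ norm on the grid with $2n$ points per axis.
- (M. Riesz) Restricting the spectrum to a box is bounded on $L^p$.
- (Plancherel–Pólya) If $G$ has spectrum in $[-n,n]^d$ and the points $\theta_j$ are $(2\pi/n)$-separated, then $N^{-1}\sum_j|G(\theta_j)|^p\le C\|G\|_p^p$.

*Proof of Theorem IV.1:* We may assume $\eta^2N\ge\log2$. With probability at least $0.9$, $\|\mathcal F\mathbf x^*\|_4\le30$. Suppose that this holds and that $\mathbf x$ satisfies (4) with $2\eta$ in place of $\eta$.

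Let $\mathbf p$ be the phase vector of $\mathbf A\mathbf x$, and set $\mathbf x'=\mathbf A^*(\mathbf p\circ|\mathbf A\mathbf x^*|)$. Then $\|\mathbf x'-\mathbf x\|_2\le2\eta$, and the first two facts give $\|\mathcal F\mathbf x'\|_4\le C$. Hölder's inequality on the grid, followed by the first fact, gives

$$\big\||\mathcal F\mathbf x'|^2-|\mathcal F\mathbf x^*|^2\big\|_{4/3}\le C\eta.$$

Flatten arrays by $t\mapsto t_1+nt_2+\dots+n^{d-1}t_d$. This restricts their transforms to the curve $\phi\mapsto(\phi,n\phi,\dots,n^{d-1}\phi)$. The $N$ points given by $\phi=\phi_0+2\pi j/N$ are $(2\pi/n)$-separated. Indeed, if $n^i$ is the largest power of $n$ dividing $j-j'$, the coordinate $n^{d-1-i}\phi$ separates the two points. By the third fact, averaged over $\phi_0$, restriction to the curve increases the $L^4$ and $L^{4/3}$ norms by at most a constant factor.

After rescaling by a constant, Proposition IV.4 therefore applies with $L=\log(1/\eta)/(2C_0)$, and gives $\|\mathbf x-\mathbf x^*\|_2\le\eta^c$. So the signals $\mathbf x^*$ that are stable at tolerance $2\eta$ form a set of probability at least $1/2$. By Gaussian isoperimetry [16], $\mathbf x^*$ lies within $\eta$ of this set except with probability $e^{-\eta^2N/\sigma^2}$. The triangle inequality finishes the proof. ∎

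Sections IV-D to IV-G prove Proposition IV.4. Throughout them, $L$ exceeds a sufficiently large absolute constant.

### D. Typical roots

Write $z=e^{2\pi i\zeta/N}$ with $\zeta=u+ih\in\mathbb C/N\mathbb Z$, and call $h$ the *height*. Lengths and areas refer to $\zeta$. Define

$$P^\sharp(z)=z^D\overline{P(1/\bar z)},\qquad f(\zeta)=P(z),\qquad g(\zeta)=P^\sharp(z).$$

On the circle, $PP^\sharp=z^D|P|^2$.

A root $z_j$ of $P$ has *sign* $\omega_j=1$ if $|z_j|<1$, and $\omega_j=-1$ otherwise. Its *position* $\zeta_j$ is the coordinate of whichever of $z_j$ and $1/\bar z_j$ lies in the unit disc. Almost surely the positions are distinct, and they are the zeros of $fg$ of positive height.

Choose $\lambda_0\in[L,2L)$ of the form $N2^{-i}$. Each dyadic arc $I\subset\mathbb R/N\mathbb Z$ with $\lambda_0\le|I|\le e^L$ is the base of one *cell*. This cell is $I\times(0,2\lambda_0]$ if $|I|=\lambda_0$ (a *bottom* cell), and $I\times(|I|,2|I|]$ otherwise. The cells are disjoint, number at most $2N/L$, and cover $0<h\le e^L$.

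Call a root *$L$-regular* if its position $\zeta_j$ satisfies three conditions:

1. It lies in a cell containing at most $C_1L$ positions.
2. $|f|,|g|\le e^{C_1L}$ within distance $1$ of $\zeta_j$.
3. $|(fg)'(\zeta_j)|\ge e^{-C_1L}$.

**Lemma IV.5.** *Let $C_1$ be a suitable constant, $\sigma\ge e^{-L}$ and $N\ge e^{2L}$. The expected number of irregular roots is at most $e^{-L/2}N$. Moreover, every $G\in\mathcal P_{2N}$ satisfies*

$$\sum_{j\text{ regular}}\ \sup_{|\zeta-\zeta_j|\le1}|G|\le e^{CL}N\|G\|_1. \tag{6}$$

*Proof:* The mean of $|G|$ at height $h$ is at most $\max(1,e^{-4\pi h})\|G\|_1$. Hence

$$\iint_{-10L\le h\le10e^L}|G|\le e^{CL}N\|G\|_1. \tag{7}$$

By subharmonicity, this gives (6) for all roots in cells containing $O(L)$ positions.

Let $0<h\le3e^L$. The coefficients with $t\le Ne^{-L}$ alone show that $\operatorname{Var}f$ and $\operatorname{Var}(f'\mid f)$ are at least $e^{-CL}$. In particular, $\mathbb E|f|^{-1}\le e^{CL}$, whatever the mean. With $r=|z|$, $a=\sum_t r^{2t}$ and $a'=Nr^D\le a$, we also have

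$$\operatorname{Var}(\bar g\mid f)=\frac{\sigma^2}{N}\Big(a-\frac{a'^2}{a}\Big)\ge\frac{\sigma^2}{2N}\sum_t(r^t-r^{D-t})^2\ge e^{-CL}\min(h,1)^2.$$

The same bounds hold with $f$ and $g$ exchanged. We now discard four kinds of roots.

*High roots.* Apply Jensen's formula between heights $0$ and $e^L$. The expected difference of the logarithmic means is at most $CL$. So the expected number of positions above $e^L$ is at most $CLe^{-L}N$.

*Crowded cells.* Suppose that a cell with center $\zeta_0$ contains $\nu$ zeros of $f$. Let $\Delta$ be the double of its circumscribed disc. Jensen's formula gives $2^\nu\le\sup_\Delta|f|/|f(\zeta_0)|$, and so

$$2^{\nu/2}\le\sup_\Delta|f|+|f(\zeta_0)|^{-1}.$$

The unit neighborhoods of these discs lie in the strip of (7) and overlap $O(L)$ times. Thus $\mathbb E\sum_{\rm cells}2^{\nu/2}\le e^{CL}N$, and likewise for $g$. For large $C'$, the cells with more than $C'L$ positions therefore contain at most $e^{-L}N$ positions in expectation.

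*Large values.* Take $H=e^{C''L}$ with $C''$ large. By (6), in expectation at most $e^{-L}N$ remaining roots have $\max(|f|,|g|)>H$ somewhere within distance $1$.

*Small derivatives.* Suppose that a remaining zero of $f$ has $|f'g|<v^2$, where $v<1$. By Cauchy's estimates, the upper half-disc of radius $v/H$ around it lies in the set

$$\{0\le h\le3e^L:\ |f|\le Cv,\ \min(|f'|,|g|)\le Cv\}.$$

By the variance bounds, this set has expected area at most

$$e^{CL}N\int_0^{3e^L}v^2\min\Big(1,\frac{v^2}{\min(h,1)^2}\Big)dh\le e^{CL}Nv^3.$$

The half-discs overlap $O(L)$ times, so their expected number is at most $e^{CL}H^2vN$. Choose $v=e^{-C'''L}$ to make this at most $e^{-L}N$. Zeros of $g$ are treated in the same way. Adding the four contributions proves the lemma. ∎

Put $r_0=e^{-4C_1L}$. At a regular root, Taylor's theorem gives

$$|fg(\zeta)|\ge\tfrac12e^{-C_1L}|\zeta-\zeta_j|\qquad\text{for }|\zeta-\zeta_j|\le r_0. \tag{8}$$

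So no other zero of $fg$ is within $r_0$ of $\zeta_j$. Since $\bar\zeta_j$ is a zero, $\zeta_j$ has height at least $r_0/2$.

### E. Approximate solutions are root flips

For $P=\kappa\prod_j(z-z_j)$ and a set $S$ of its roots, define

$$P_S=\bar\kappa\prod_{j\in S}(1-\bar z_jz)\prod_{j\notin S}(z-z_j).$$

Then $|P_S|=|P|$ on the circle. Let $\mathcal W_\rho$ be the smooth unimodular functions $w$ on the circle with $\|dw/d\theta\|_1\le\rho N$. Each flip contributes one Blaschke factor or its inverse, so $P_S/P\in\mathcal W_{|S|/N}$.

For small $\rho$ with $\rho N\ge1$,

$$\mathcal W_\rho\text{ has an }L^4\text{-net of radius }C\rho^{1/8}\text{ and size at most }e^{\rho^{1/3}N}. \tag{9}$$

To see this, approximate $w$ by a step function on $\lceil\sqrt\rho N\rceil$ equal arcs, with values in the $\lceil\rho^{-1/2}\rceil$-th roots of unity. The error is at most $C\sqrt\rho$ in $L^1$ and $2$ in $L^\infty$.

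**Lemma IV.6.** *Let $\rho=e^{-L/4}$, and suppose that $P$ has at most $\rho N$ roots that are not $L$-regular. Let $\tilde P$ have degree $D$ and no root at $0$ or on the circle. If $\||\tilde P|^2-|P|^2\|_1\le\eta_0\le e^{-C_2L}$, then*

$$\|\tilde P-wP_S\|_2\le\sqrt{\eta_0}$$

*for some $S$ and some $w\in\mathcal W_{C\rho}$.*

*Proof:* Apply (6) to $\tilde P\tilde P^\sharp-PP^\sharp$. For $C_2$ large, (8) and Rouché's theorem give a root position of $\tilde P$ within $\rho r_0/4$ of $\zeta_j$, for all but $\rho N$ of the regular roots. These discs are disjoint. We have thus matched all but $2\rho N$ roots of each polynomial. Choose $S$ so that matched roots of $P_S$ and $\tilde P$ have the same sign.

Let $\mathcal K_\zeta$ be the Poisson kernel of the point with coordinate $\zeta$, so that $\|\mathcal K_\zeta\|_1=1$. Logarithmic differentiation gives

$$\frac{d}{d\theta}\arg P(e^{i\theta})=\frac D2+\frac12\sum_j\omega_j\mathcal K_{\zeta_j}(\theta),$$

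and similarly for $P_S$ and $\tilde P$. Matched positions differ by at most $\rho/2$ times the height of $\zeta_j$. By Harnack's inequality, their kernels differ by at most $C\rho$ in $L^1$.

Hence the phase $w$ of $\tilde P/P_S$ lies in $\mathcal W_{C\rho}$. Finally, $|\tilde P-wP_S|^2=(|\tilde P|-|P|)^2\le\big||\tilde P|^2-|P|^2\big|$ pointwise. ∎

### F. Re-randomizing roots

Choose a uniformly random set $S_0$ of $\ell<D$ roots, and write $P=UV$, where $V$ has these roots. We need the law of $P$ given either factor.

**Lemma IV.7.** *(i) Take $U$ monic. Given $U$, the polynomial $P$ has density at most $(N/\pi\sigma^2)^{\ell+1}$ on the Euclidean space $U\mathcal P_\ell$.*

*(ii) Take $V$ monic. Let $\gamma_V$ be the Gaussian law of $P$ conditioned to lie in the subspace $V\mathcal P_{D-\ell}$. Then $\Pr(\mathcal A\mid V)\le3^\ell\gamma_V(\mathcal A)^{1/2}$ for every event $\mathcal A$.*

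*Proof:* Let $\varphi$ be the density of $P$. In either normalization, $(U,V)$ has density proportional to $\varphi(UV)|J(U,V)|^2$, where the polynomial $J$ is the complex Jacobian of multiplication. Each conditional law is thus a Gaussian of covariance $(\sigma^2/N)I$, weighted by the squared modulus of a holomorphic polynomial.

For (i), translate and scale to a standard Gaussian. Expanding $J$ in the orthonormal monomials and using Cauchy–Schwarz gives $|J(x)|^2e^{-\|x\|^2}\le\mathbb E|J|^2$. This is the stated bound.

For (ii), exactly $\ell$ columns of the Jacobian matrix depend on $U$, each linearly. So $J$ has degree $\ell$ in $U$. Hypercontractivity [13] gives $\|J\|_{L^4(\gamma_V)}\le3^{\ell/2}\|J\|_{L^2(\gamma_V)}$. Now apply Cauchy–Schwarz. ∎

We will also use the Gaussian integral

$$\mathbb Ee^{-\|MX\|^2}\le\det(I+MM^*)^{-1}. \tag{10}$$

Here $X$ is complex Gaussian with identity covariance and any mean. Equality holds when the mean is zero.

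Call $S_0$ *spread* if its positions lie in distinct cells and have height at least $r_0/2$. The next lemma says that moving a spread set of roots changes the known samples in many independent directions. This is where the threshold $\epsilon L\ge C_0$ arises.

**Lemma IV.8.** *There are constants $\alpha>0$ and $C_3$ with the following property. Assume the hypotheses of Proposition IV.4, and let $s=e^{-C_3L}$ and $\ell\ge e^{-L}N$. Call $U$ visible if $\Pi_T$ restricted to $U\mathcal P_\ell$ has at least $\alpha\ell$ singular values $\ge s^2$. Then, except with probability $e^{-\ell}$, either $\|P\|_2>30$ or every spread set of $\ell$ roots has visible $U$.*

*Proof:* Fix $V$ with spread roots $z_1,\dots,z_\ell$, and let $P\sim\gamma_V$. Define

$$\psi_j(z)=\frac1{N(z-z_j)},\qquad R_{\mathbf a}=\sum_ja_j\psi_j,\qquad \Psi\mathbf a=\sqrt N\,PR_{\mathbf a}\in U\mathcal P_\ell.$$

On the circle, $|\psi_j(u)|\asymp1/\operatorname{dist}(u,\zeta_j)$.

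Let $\mathbf a$ be an independent standard Gaussian vector. Let $M_{\mathbf a}$ be the map $X\mapsto\Pi_T(R_{\mathbf a}X)$ on $V\mathcal P_{D-\ell}$. Integrating $\exp(-\|\Pi_T\Psi\mathbf a\|^2/s^2)$ in both orders and using (10), we get

$$\mathbb E_P\det(I+s^{-2}\Psi^*\Pi_T\Psi)^{-1}\le\mathbb E_{\mathbf a}\det(I+\sigma^2s^{-2}M_{\mathbf a}M_{\mathbf a}^*)^{-1}. \tag{11}$$

We bound the right side according to the length of

$$E_{\mathbf a}=\{u\in\mathbb R/N\mathbb Z:|R_{\mathbf a}(u)|^2\ge\sqrt s\}.$$

*Step 1: If $|E_{\mathbf a}|\ge\ell L/64$, the determinant is large.* Let $\bar M$ be the map $X\mapsto\Pi_T(R_{\mathbf a}X)$ on all of $L^2$. An orthonormal eigenbasis $e_i$ of $\bar M\bar M^*$ has eigenvalues $\nu_i=\int|R_{\mathbf a}|^2|e_i|^2$. It also satisfies $\sum_i|e_i|^2=k$ pointwise. Jensen's inequality gives

$$\sum_i\min(\nu_i/\sqrt s,1)\ge k|E_{\mathbf a}|/N\ge\epsilon\ell L/64\ge4\ell.$$

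Since $k\sqrt s\le\ell$, at least $3\ell$ eigenvalues are $\ge s$.

On Fourier modes outside $\{0,\dots,D\}$, the map $X\mapsto\Pi_T(\psi_jX)$ has rank at most one, because the coefficients of $\psi_j$ form a one-sided geometric sequence. Also, $V\mathcal P_{D-\ell}$ has codimension $\ell$ in $\mathcal P_D$. So $M_{\mathbf a}$, extended by zero, differs from $\bar M$ by rank at most $2\ell$. Hence $M_{\mathbf a}M_{\mathbf a}^*$ has at least $\ell$ eigenvalues $\ge s$. The integrand on the right of (11) is then at most $(s/\sigma^2)^\ell$.

*Step 2: The set $E_{\mathbf a}$ is rarely shorter.* Let $I_j$ be the base of the cell of $\zeta_j$, and put $\lambda_j=|I_j|$. These distinct dyadic arcs form a forest under inclusion. In any forest, at least half the vertices have at most one child. For each such vertex $j$, choose a half of $I_j$ that contains no child. The chosen halves are disjoint.

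From these halves, delete all points within $\lambda_0/16$ of $\operatorname{Re}\zeta_i$, for every $\zeta_i$ in a bottom cell. A dyadic arc of length $\lambda_0/2$ is affected by at most two such positions, so it loses at most half its length. We obtain at least $\ell/2$ disjoint sets $H_j\subset I_j$ with $|H_j|\ge\lambda_j/4\ge L/4$. On their union,

$$|\psi_j(u)|\le \frac{C}{\lambda_j+|u-\operatorname{Re}\zeta_j|}.$$

Choose $u_j\in H_j$ uniformly, independently of $\mathbf a$. For the retained indices, put $G_{ij}=\sqrt{\lambda_i\lambda_j}\,\psi_j(u_i)$. Then $|G_{jj}|\ge c$ and

$$\mathbb E\|G\|_F^2\le4\sum_j\lambda_j\int_{\bigcup_iH_i}|\psi_j|^2du\le C\ell.$$

If $|E_{\mathbf a}|<\ell L/64$, the expected number of $u_j$ in $E_{\mathbf a}$ is at most $\ell/16$. For such $\mathbf a$, Markov's inequality shows that two things hold together with probability at least $1/2$: $\|G\|_F^2\le C\ell$, and $u_i\notin E_{\mathbf a}$ for all $i$ in some set $\mathcal I$ of size at least $\ell/4$.

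Now fix points with $\|G\|_F^2\le C\ell$, and fix a set $\mathcal I$ of at least $\ell/4$ retained indices. The submatrix $G_{\mathcal I\mathcal I}$ has nuclear norm at least $\sum_{i\in\mathcal I}|G_{ii}|\ge c\ell$. By Cauchy–Schwarz, it has at least $c\ell$ singular values $\ge c$. So the map $\mathbf a\mapsto(R_{\mathbf a}(u_i))_{i\in\mathcal I}$ has at least $c\ell$ singular values $\ge ce^{-L}$. By (10),

$$\Pr_{\mathbf a}\Big\{\sum_{i\in\mathcal I}|R_{\mathbf a}(u_i)|^2\le\ell\sqrt s\Big\}\le e^\ell(e^{CL}\sqrt s)^{c\ell}.$$

Fubini's theorem and a union bound over $\mathcal I$ give

$$\Pr\{|E_{\mathbf a}|<\ell L/64\}\le2(2e)^\ell(e^{CL}\sqrt s)^{c\ell}.$$

Together with Step 1, this bounds (11) by $s^{\beta\ell}$, for an absolute $\beta>0$ and all large $C_3$.

*Step 3: Visibility.* Take $\alpha=\beta/10$. Since the roots are spread, $\sum_j|\psi_j|^2\le e^{CL}$ on the circle. If $\|P\|_2\le30$, it follows that $\|\Psi\|_F^2\le e^{CL}N\le\ell/s$.

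Suppose also that $U$ is not visible. Split $\Pi_T$ on $U\mathcal P_\ell$ into its singular values above and below $s^2$. The first part has rank less than $\alpha\ell$, so

$$\det(I+s^{-2}\Psi^*\Pi_T\Psi)\le(1+s^{-3}/\alpha)^{\alpha\ell}e^{s\ell}\le s^{-\beta\ell/2}.$$

By Markov's inequality this has $\gamma_V$-probability at most $s^{\beta\ell/2}$. By Lemma IV.7(ii), the expected number of offending root sets is at most $\binom D\ell3^\ell s^{\beta\ell/4}$. Since $\binom D\ell\le e^{(L+1)\ell}$, this is at most $e^{-\ell}$ for large $C_3$. ∎

### G. Ruling out false solutions

*Proof of Proposition IV.4:* Put $\rho=e^{-L/4}$, $\tau=e^{-C_4L}$ and $L_1=C_5L$. We choose $C_4$, then $C_5$, then $C_0$ sufficiently large.

Let $\mathcal G$ be the event that all of the following hold:

- $\|P\|_4\le30$.
- At most $\rho N$ roots are not $L$-regular.
- At most $e^{-L_1/4}N$ roots are not $L_1$-regular.
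- Every spread set of at least $\rho N$ roots has visible $U$.

By Markov's inequality and Lemmas IV.5 and IV.8, $\Pr(\mathcal G)\ge0.8$.

*Step 1: Reduction to finitely many candidates.* By density, it suffices to treat $\tilde P$ of degree $D$ with no root at $0$ or on the circle. On $\mathcal G$, Lemma IV.6 at scale $L_1$ gives

$$\|\tilde P-wP_S\|_2\le e^{-C_0L/2},\qquad w\in\mathcal W_{\rho_1},\quad\rho_1=Ce^{-L_1/4}.$$

Let $\mathcal N$ be the net (9) for $\mathcal W_{\rho_1}$. Then $|\mathcal N|\le e^{\rho N}$. By (5) and Hölder's inequality, some $w_0\in\mathcal N$ satisfies

$$\|\Pi_T(P-w_0P_S)\|_2\le\tau. \tag{12}$$

*Step 2: Few roots are flipped.* From now on, cells and regularity refer to scale $L$. Call a cell *active* if it contains the position of a regular root in $S$. Suppose that there are $\ell\ge\rho N$ active cells. Choose one such root from each, obtaining a spread set $S_0$. Write $P=UV$ with $U$ monic, and put $S_1=S\setminus S_0$. On $\mathcal G$, $U$ is visible.

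Apart from at most $\rho N$ roots, $S_1$ lies in $\ell$ cells, each containing at most $C_1L$ root positions of $U$. The family of sets with this property depends only on $U$. Its size is at most

$$(e/\rho)^{\rho N}\binom N\ell2^{C_1L\ell}\le e^{CL\ell}.$$

Fix a visible $U$, a member $S_1$ of this family, and $w_0\in\mathcal N$. With $V^\sharp=z^\ell\overline{V(1/\bar z)}$, we have $P_S=U_{S_1}V^\sharp$. So (12) says that $\|\Lambda P\|\le\tau$, where

$$\Lambda(UV)=\Pi_T(UV)-\Pi_T(w_0U_{S_1}V^\sharp).$$

The first term is complex linear and the second is antilinear. Consequently,

$$\Pi_TX=\tfrac12\big(\Lambda X-i\Lambda(iX)\big)\qquad(X\in U\mathcal P_\ell).$$

It follows that $\Lambda$, as a real-linear map, has at least $\alpha\ell$ singular values $\ge s^2$. Otherwise $\|\Pi_TX\|<s^2\|X\|$ for all nonzero $X$ in a subspace of real codimension less than $2\alpha\ell$, contradicting visibility.

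Bound the indicator of $\{\|X\|\le30,\ \|\Lambda X\|\le\tau\}$ by

$$\exp\!\big[(\ell+1)(2-\|X\|^2/900-\|\Lambda X\|^2/\tau^2)\big],$$

and integrate using Lemma IV.7(i). This gives

$$\Pr\{\|P\|_2\le30,\ \|\Lambda P\|\le\tau\mid U\}\le\Big(\frac{CN}{\sigma^2\ell}\Big)^{\ell+1}\Big(\frac\tau{s^2}\Big)^{\alpha\ell}\le e^{CL\ell}\Big(\frac\tau{s^2}\Big)^{\alpha\ell}.$$

Sum over $S_1$ and $w_0$. Then multiply by $\binom D\ell$ to pass from a random $S_0$ to all $S_0$. For large $C_4$, the result is at most $e^{-\ell}$.

Summing over $\ell$, we may discard probability $0.01$ and assume that every solution of (12) has fewer than $\rho N$ active cells. Then $|S|\le(1+C_1L)\rho N$, and

$$wP_S/P\in\mathcal W_{\rho_2},\qquad\rho_2=e^{-L/5}.$$

*Step 3: The remaining phase is close to one.* Let $\mathcal N_2$ be the net (9) for $\mathcal W_{\rho_2}$. Some $w_1\in\mathcal N_2$ satisfies

$$\|\tilde P-w_1P\|_2+\|\Pi_T((w_1-1)P)\|_2\le Ce^{-L/40}. \tag{13}$$

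Put $\delta=e^{-L/50}$, and consider any fixed $w_1\in\mathcal N_2$ with $\|w_1-1\|_2\ge\delta$. We have $\|w_1(\cdot+\phi)-w_1\|_2^2\le2|\phi|\rho_2N$. Averaging over $0\le\phi\le16/k$ and using Parseval's identity gives

$$\sum_{|j|>k/8}|\hat w_1(j)|^2\le16\rho_2/\epsilon\le\delta^2/2.$$

At least $k/2$ points of $T$ are at distance at least $k/8$ from both $0$ and $D$. So the map $M:X\mapsto\Pi_T((w_1-1)X)$ on $\mathcal P_D$ satisfies $\|M\|_F^2\ge k\delta^2/4$. Also $\|M\|\le2$. Applying (10) to $M/2$ yields

$$\Pr\{\|MP\|_2\le\sigma\sqrt\epsilon\,\delta/4\}\le e^{-k\delta^2/64}.$$

Since $\log|\mathcal N_2|\le e^{-L/15}N$ and $\epsilon\ge1/L$, the union of these events has probability at most $0.01$. Moreover,

$$\sigma\sqrt\epsilon\,\delta/4\ge e^{-9L/400}/(4\sqrt L)>Ce^{-L/40}.$$

Outside that union, (13) therefore forces $\|w_1-1\|_2<\delta$. Then $\|w_1-1\|_4\le\sqrt{2\delta}$, and

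$$\|\tilde P-P\|_2\le Ce^{-L/40}+30\sqrt{2\delta}\le e^{-L/200}.\qquad∎$$

### H. Block search

*Proof of Theorem IV.2:* The Fejér kernel has mass at most $Cq/B\le1/q$ beyond distance $n/q$. Hence $0\le\chi\le1$ everywhere, and $\chi\ge1/2$ on $Z$. Since $\Omega$ and $T$ are boxes, $\chi\le1/q$ on $\Omega\setminus T$ outside a boundary layer $H$ with $|H|\le CN/q$.

By (c) and Gaussian concentration, $\|\mathbf x^*\|_2\le C$ and $\|\mathbf x_H^*\|_2\le C\eta$, except with probability $2e^{-\eta^2N}$. The vector $\mathbf v^*=\mathbf A\mathbf x^*-\mathbf b$ then satisfies $\mathcal E(\mathbf v^*)\le C\eta^2$.

Each frequency belongs to at most $d$ corridors, so the chosen corridor carries energy at most $C\eta^2$. Rounding the true phases therefore gives an admissible vector within $C\eta$ of $\mathbf v^*$. Since $\sqrt{\mathcal E}$ is a seminorm bounded by the Euclidean norm, the minimizer satisfies $\mathcal E(\mathbf v)\le C\eta^2$.

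It follows that $\|(\mathbf F^*\mathbf v)_Z\|_2\le C\eta$, and so $\|\mathbf A\hat{\mathbf x}-\mathbf p\circ\mathbf y\|_2\le C\eta$, where we set $p_i=1$ on the corridor. Thus $\hat{\mathbf x}$ satisfies (4) with $C\eta$ in place of $\eta$, and Theorem IV.1 applies. The case $n\le qB$ is the same, with no boundary layer and no corridor. ∎

### I. The lower bound

Given the magnitudes, the signs of the roots still carry order $N$ bits. At noise level $\eta$, each known sample supplies only $O(\log(1/\eta))$ bits.

*Proof of Theorem IV.3:* Let $\tilde{\mathbf x}$ be centered Gaussian with covariance $I/N$. Let $P$ be its polynomial, and put $Q=PP^\sharp$. The root positions are determined by $Q$. Order them by real part in $[0,N)$, and let $\boldsymbol\omega$ be the vector of signs.

*Entropy of the signs.* The leading coefficient and the roots of $P$ have joint density proportional to

$$|\kappa|^{2D}\prod_{i<j}|z_i-z_j|^2\,e^{-N\|P\|_2^2};$$

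see [12]. The involution $(\kappa,z_j)\mapsto(\kappa|z_j|,1/\bar z_j)$ preserves $Q$ and changes only the sign $\omega_j$. Its real Jacobian has modulus $|z_j|^{-2}$. Given $Q$ and the other signs, the odds of the opposite sign against the actual sign are therefore

$$\Gamma_j=\prod_{i\ne j}\frac{|1-\bar z_iz_j|^2}{|z_i-z_j|^2}.$$

Suppose that the root is $L$-regular and inside the disc, at height $h$. Then

$$\Gamma_j=\frac{|P^\sharp(z_j)|^2}{(1-|z_j|^2)^2|P'(z_j)|^2}\asymp\frac{|g(\zeta_j)|^2}{h^2|f'(\zeta_j)|^2}.$$

By regularity, each of $h$, $|g(\zeta_j)|$ and $|f'(\zeta_j)|$ lies between $e^{-CL}$ and $e^{CL}$. So does $\Gamma_j$. For a root outside the disc, exchange $P$ and $P^\sharp$. Lemma IV.5 with a fixed large $L$ now gives an absolute $c_0>0$ such that the Shannon entropy satisfies

$$\mathsf H(\boldsymbol\omega\mid Q)\ge\sum_j\mathsf H(\omega_j\mid Q,(\omega_i)_{i\ne j})\ge c_0N.$$

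*The noise.* Let $\delta$ be a small absolute constant, chosen below, and put $a=\min(\eta,\delta)/8$. Set $\mathbf x^*=\tilde{\mathbf x}$ off $T$, and

$$\mathbf x_T^*=\sqrt{1-a^2}\,\tilde{\mathbf x}_T+a\boldsymbol\xi'_T/\sqrt N,$$

with $\boldsymbol\xi'$ an independent standard Gaussian vector. Then $\mathbf x^*$ has the required law. Except with probability $e^{-cN}$, we have $\|\mathbf x^*-\tilde{\mathbf x}\|_2\le\min(\eta,\delta)$. On this event take $\mathbf y=|\mathbf A\tilde{\mathbf x}|$, and otherwise take $\mathbf e=0$.

Up to this negligible event, the estimate $\hat{\mathbf x}$ is a function of $(Q,\mathbf x_T^*)$. The mutual information between $\tilde{\mathbf x}$ and $\mathbf x_T^*$ is $2|T|\log(1/a)$. If the constant $c$ in the theorem is small enough, then

$$\mathsf H(\boldsymbol\omega\mid Q,\mathbf x_T^*)\ge c_0N/2. \tag{14}$$

*An accurate estimate reveals most signs.* Among polynomials with $\tilde P\tilde P^\sharp=Q$, choose one closest to $\hat{\mathbf x}$. Let $\hat{\boldsymbol\omega}$ be its signs. If $\|\hat{\mathbf x}-\mathbf x^*\|_2\le\delta$, then $\|\tilde P-P\|_2\le4\delta$.

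At an $L$-regular position with $\hat\omega_j\ne\omega_j$, one of $|\tilde P-P|$ and $|\tilde P^\sharp-P^\sharp|$ is at least $e^{-CL}$. By (6), there are at most $e^{CL}\delta N$ such positions. The expected fraction of wrong signs is thus at most

$$\Pr\{\|\hat{\mathbf x}-\mathbf x^*\|_2>\delta\}+2e^{-L/2}+e^{CL}\delta+e^{-cN}.$$

On the other hand, (14) and Fano's inequality, applied to each sign, bound this fraction below by a positive constant that depends only on $c_0$. Choose $L$ large, then $\delta$ small, then $N$ large. The theorem follows. ∎

## V. Discussion

For one-dimensional Gaussian signals, Theorems IV.1 and IV.3 show that the required known fraction is $\Theta(1/\log(1/\eta))$. Choosing the locations of the known samples can improve only the constant.

A positive fraction is needed in every dimension. Negating the unknown samples changes the magnitudes by at most $2\|\mathbf x_T^*\|_2$, so Gaussian signals need $\epsilon\ge c\eta^2$. For $d\ge2$, we have not determined where the threshold lies between this bound and Theorem IV.1.

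The proof uses complex perturbations, so real signals are not covered. Errors are measured on the scale of the $L^4$ norm of the spectrum, which is restrictive when a few frequencies dominate. Finally, Algorithm 1 is near-linear in $N$, but its dependence on $\eta$ makes it impractical. Whether the alternating minimization of [1] succeeds with so little side information remains open.
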